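# On the Asymptotic Rate of Safeguarded Mehrotra-Type Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Salahi, Peng and Terlaky made a feasible version of Mehrotra's predictor-corrector algorithm polynomial by taking the longest step in a fixed wide neighborhood and adding a safeguard against short steps. We ask which centering rules make this algorithm superlinearly convergent, and on which problems. Let the centering parameter be of order $\phi(\mu)$, where $\mu$ is the normalized duality gap and $\phi$ is nondecreasing, with $\phi(\mu)\to0$ and $\phi(\mu)/\mu\to\infty$ as $\mu\to0$. For every strictly feasible primal-dual pair of linear optimization problems with nonconstant objectives, we prove that convergence is Q-superlinear from all starting points in the neighborhood if and only if the primal-dual optimal solution is unique or $\int_0^1\phi(\zeta)\,d\zeta/\zeta=\infty$. Otherwise convergence is linear on an open set of off-center starting points. In particular, the superlinear convergence theorem stated by these authors fails on every such problem with more than one optimal solution.

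For these rules and problems we determine the worst asymptotic ratio of successive gaps exactly. It is $1-(2+o(1))\sqrt{(1-\gamma)/n}$, where $n$ is the number of variables and $\gamma$ is the neighborhood parameter. To leading order, Mehrotra's own rule can be equally slow. Finally, we modify the rule and the safeguard. The new algorithm keeps the neighborhood and the $\mathcal O(n\log\frac{(x^0)^Ts^0}{\epsilon})$ iteration bound, and its gap converges Q-cubically without any uniqueness or nondegeneracy assumption.

**Keywords:** Linear Optimization, Interior-Point Methods, Mehrotra-Type Algorithm, Degeneracy, Superlinear Convergence, Cubic Convergence.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Most software for Interior Point Methods (IPMs) is built around Mehrotra's predictor-corrector algorithm [7]. Salahi, Peng and Terlaky [12] showed that a simple safeguard gives a feasible version of it polynomial complexity. They also proposed a centering rule intended to make the safeguarded algorithm converge superlinearly. This paper studies how the rule, the safeguard and the neighborhood interact near the optimal set. We begin by recalling the setting.

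The *Linear Optimization* (LO) problem and its dual are

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. We assume throughout the interior point condition (IPC): the set $\mathcal F^0$ of feasible triples $z=(x,y,s)$ with $x,s>0$ is nonempty. We call the problem *nontrivial* if neither objective is constant on its feasible set, that is, if $b\ne0$ and $c\notin\operatorname{range}A^T$.

For $z\in\mathcal F^0$ we write $\mu=x^Ts/n$ for the normalized gap and $v=xs/\mu$ for the vector of *weights*. We fix $\gamma\in(0,\frac13)$ and work in the wide neighborhood

$$\mathcal N=\{z\in\mathcal F^0: v\in\Gamma\},\qquad \Gamma=\{v: v\ge\gamma e,\ e^Tv=n\}.$$

Every pair $v\in\Gamma$, $\mu>0$ belongs to exactly one point of $\mathcal N$ [11].

All search directions solve a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=r.\tag{1}$$

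The predictor $(\Delta x^a,\Delta y^a,\Delta s^a)$ has $r=-xs$, and $\alpha_a$ denotes the longest feasible step along it. The corrector has

$$r=\sigma\mu e-xs-\theta\,\Delta x^a\Delta s^a,\tag{2}$$

where $\sigma$ is the centering parameter. Mehrotra's direction has $\theta=1$, and the ordinary Newton direction has $\theta=0$. Since $\Delta x^T\Delta s=0$ for every solution of (1), the point $z(\alpha)=z+\alpha\Delta z$ satisfies

$$\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu.\tag{3}$$

The step size is $\alpha_c=\max\{\alpha\in[0,1]: z(\alpha)\in\mathcal N\}$.

The two algorithms of [12] share the following iteration, which we call the *SPT algorithm*.

1. Compute the predictor and $\alpha_a$.
2. If $\alpha_a\ge0.1$, compute a *trial step* with $\theta=1$ and with $\sigma=\sigma(z)$ given by a centering rule. Accept it if $\alpha_c\ge\tau$.
3. If no step was accepted, take the *safeguard step*, which uses $\sigma=\beta/(1-\beta)$ for a fixed $\beta\in[\gamma,\frac13)$.

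The first version has $\tau=3\gamma^2/(2n^2)$ and always uses $\theta=1$. The second has $\tau=39\sqrt2\gamma(1-\gamma)/(40n)$ and uses $\theta=\alpha_a$ when $\alpha_a<0.1$. In both, $\tau<(1-\gamma)/\sqrt n$, and our results apply to both. The centering rules considered in [12] are Mehrotra's rule

$$\sigma=(1-\alpha_a)^3\tag{4}$$

and the rule

$$\sigma=\frac{\gamma}{1-\gamma}\left(t+\min\{\mu^{1/2},1\}\right),\qquad t=\max_i\frac{\Delta x^a_i\Delta s^a_i}{x_is_i}\in\left[0,\tfrac14\right].\tag{5}$$

The length of a safeguard step is at least a positive constant depending only on $n$ and $\gamma$ [12, Theorems 3.3 and 4.4]. So for any rule with $\sup\sigma(z)<1$ there is a $\rho_0\in(0,1)$, independent of the starting point, such that

$$\mu_{k+1}\le\rho_0\mu_k.\tag{6}$$

Theorem 5.1 of [12] further states that rule (5) gives $\mu_{k+1}=\mathcal O(\mu_k^{1+\nu})$ for some $\nu>0$. It makes no assumption on the optimal set.

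Fast local convergence of IPMs has a large literature. Zhang, Tapia and Dennis [19] gave sufficient conditions for it, including $\sigma_k\to0$, and Zhang and Tapia [18] combined superlinear convergence with polynomiality. Ye, Güler, Tapia and Zhang [17] and Mehrotra [8] proved that the Mizuno-Todd-Ye method converges quadratically even on degenerate problems. In wide neighborhoods, fast convergence has been obtained by enlarging the neighborhood during fast steps [15, Chapter 7], [16], or by using separate centering iterations [10].

Bonnans and Gonzaga [1] analyzed the motion of the iterates along the optimal face. In small neighborhoods, Gonzaga [3] used a safeguard to make the largest step method quadratically convergent, and Gonzaga and Bonnans [4] reached higher orders by reusing the factorization. For Mehrotra's direction, Tapia, Zhang, Saltzman and Weiser [13] obtained local cubic convergence on nondegenerate problems.

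On the negative side, Cartis [2] showed that a Mehrotra-type corrector method without safeguards may fail to converge. The lower bounds of Todd and Ye [14] and of Mut and Terlaky [9] concern the reduction of the gap by a constant factor, not the asymptotic rate on a fixed problem.

We look instead for a condition that is necessary and sufficient for superlinear convergence, problem by problem. Call a centering rule *regular*, with *profile* $\phi$, if $\sigma(z)>0$, $\sup_{\mathcal N}\sigma<1$, and

$$C^{-1}\phi(\mu)\le\sigma(z)\le C\phi(\mu)\qquad(z\in\mathcal N,\ \mu\le1)$$

for some constant $C$. Here $\phi$ is nondecreasing, and $\phi(\mu)\to0$ and $\phi(\mu)/\mu\to\infty$ as $\mu\to0$. Rule (5) is regular with profile $\mu^{1/2}$, because $t=\mathcal O(\mu)$ by Lemma 3.1 below.

Our main result is that on a nontrivial problem, a regular rule gives superlinear convergence from every starting point if and only if the optimal solution is unique or

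$$I(\phi):=\int_0^1\frac{\phi(\zeta)}{\zeta}\,d\zeta=\infty.\tag{7}$$

Thus the cautious profile $1/\log(2/\mu)$ always succeeds. Every profile $\mu^\nu$ with $0<\nu<1$ fails, for some starting points, on every nontrivial problem with multiple solutions. In particular, Theorem 5.1 of [12] needs a uniqueness assumption. The complexity bounds of [12] are not affected by this.

Section 2 exhibits the obstruction on the unit square, and Section 3 proves the criterion. Section 4 determines the worst linear rate and treats Mehrotra's rule, which is not regular. Section 5 gives a modified algorithm with cubic convergence, and Section 6 contains closing remarks. Two technical lemmas are proved in the Appendix.

**Conventions:** Products, quotients and powers of vectors are componentwise. We write $e$ for the all-one vector, $e_i$ for a unit vector and $\|\cdot\|$ for the 2-norm. A *run* is the infinite sequence of iterates generated from some $z^0\in\mathcal N$. It is *superlinear* if $\mu_{k+1}/\mu_k\to0$. Uniqueness always refers to the primal-dual optimal solution. In local estimates, $\mathcal O(\cdot)$ and $o(1)$ refer to $\mu\to0$ and are uniform in $z\in\mathcal N$ and in the step parameters. Their constants may depend on the problem, on $\gamma$ and on the rule.

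## 2 Motivation

Setting $\delta=0$ in the example of [12, Section 2] gives, after renaming variables and shifting the objective,

$$\min\{x_4: x_1+x_2=1,\ x_3+x_4=1,\ x\ge0\}.$$

The feasible set is a square, and one of its edges is optimal. Dual feasibility forces $s_1=s_2$. With $S=v_1+v_2$ we therefore have $s_1=S\mu$ and $x_1=v_1/S$.

System (1) splits into two blocks. In the first block $\Delta x_1^a=\Delta x_2^a=0$, and the corrector is

$$\Delta x_1=-\Delta x_2=\frac{\sigma(1-2x_1)}{S},\qquad\Delta s_1=\Delta s_2=(2\sigma-S)\mu.$$

Consequently

$$\Delta x_1\Delta s_1=-\sigma\mu\,(1-2x_1)(1-2\sigma/S).$$

Under rule (5), and with $x_1$ away from $\frac12$, this product has order $\mu^{3/2}$. The proof of Theorem 5.1 in [12] uses the estimate $\mathcal O(\mu^2)$ for it. That estimate holds for the predictor, but here it fails for the corrector.

Suppose now that $v_1=\gamma$ and $S>2$. For $\alpha>0$, the inequality $x_1(\alpha)s_1(\alpha)\ge\gamma\mu(\alpha)$ reduces to

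$$\alpha\le\frac{1-\gamma}{(1-2\gamma/S)(1-2\sigma/S)}.\tag{8}$$

As $\sigma\to0$ this bound tends to a number below one. For $\gamma=0.1$ and $v=(0.1,\,2.9,\,0.5,\,0.5)$ the limit is $27/28$.

Such a step is far too long to trigger the safeguard, and it ends on the same boundary $v_1=\gamma$. It changes the weights by only $\mathcal O(\sigma+\mu)$. So if the centering parameters have a small sum, the situation can repeat forever. We show next that this mechanism is present in every nontrivial problem with multiple solutions.

## 3 A Criterion for Superlinear Convergence

We first describe the effect of one step on the weights. We then identify the weights at which steps stay short, and decide when a run can leave them.

Let $(B,N)$ be the optimal partition, so that some optimal solution has $x_B>0$ and $s_N>0$, and all have $x_N=0$ and $s_B=0$. The problem is nontrivial exactly when $B$ and $N$ are both nonempty. Following [1], we separate the *large* variables $\ell=(x_B,s_N)$ from the *small* variables $u=(s_B,x_N)$. Both are indexed by $1,\dots,n$, and $\ell u=\mu v$. Put

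$$\mathcal T=\ker A_B\times\{A_N^Ty: A_B^Ty=0\}.$$

The large variables of the optimal solutions form a polytope $\mathcal L$. It contains a positive vector and is the intersection of the nonnegative orthant with a translate of $\mathcal T$. Hence the optimal solution is unique if and only if $\mathcal T=\{0\}$.

For $v>0$, let $\ell^*(v)$ maximize $\sum_iv_i\log\ell_i$ over $\mathcal L$. This point is characterized by

$$\ell\in\mathcal L,\qquad\ell>0,\qquad v/\ell\perp\mathcal T.\tag{9}$$

We write $\hat\ell=\ell^*(e)$ for the analytic center.

For $\ell,v>0$, let $\Pi$ be the orthogonal projector onto $\{v^{1/2}d/\ell: d\in\mathcal T\}$. It is continuous in $(\ell,v)$ and block diagonal with respect to $(B,N)$. Define

$$p=\Pi v^{-1/2},\qquad h=h(\ell,v)=v^{1/2}p,\qquad\bar h(v)=h(\ell^*(v),v).\tag{10}$$

Note that $p=0$ if and only if $e/\ell\perp\mathcal T$. By Lemma A.1, $\bar h$ is continuous on $\Gamma$, and $h=\bar h(v)+o(1)$ on $\mathcal N$.

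**Lemma 3.1** *Let $z\in\mathcal N$, $\mu\le1$ and $\sigma,\theta,\alpha\in[0,1]$. Then $w:=\Delta x^a\Delta s^a/\mu=\mathcal O(\mu)$ and $0\le1-\alpha_a=\mathcal O(\mu)$. The corrector satisfies*

$$\lambda:=\Delta\ell/\ell=\sigma h/v+\mathcal O(\mu),\tag{11}$$

$$\frac{x(\alpha)s(\alpha)}{\mu}=(1-\alpha)v+\alpha\sigma(e-\alpha h)+\alpha(\alpha-\theta)w+\alpha^2\,\mathcal O\big((\sigma+\mu)^2\big).\tag{12}$$

**Proof:** Let $\lambda^a=\Delta\ell^a/\ell$. Lemma A.2 with $f=-e$ gives $\lambda^a=\mathcal O(\mu)$ and $\Pi(v^{1/2}\lambda^a)=0$. Since $\Delta u^a/u=-e-\lambda^a$, we obtain

$$w=-v\lambda^a(e+\lambda^a)=\mathcal O(\mu),\qquad\alpha_a\ge\frac1{1+\|\lambda^a\|}.$$

Also $\alpha_a\le1$, because the gap along the predictor is $(1-\alpha)x^Ts$.

For the corrector, $r/(xs)=-e+f'$, where

$$f'=\sigma e/v+\theta\lambda^a+\theta(\lambda^a)^2=\mathcal O(\sigma+\mu).$$

Because $\Pi(v^{1/2}\lambda^a)=0$, we have $\Pi(v^{1/2}f')=\sigma p+\mathcal O(\mu^2)$. Linearity and Lemma A.2, applied to $f'$, give

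$$\lambda=\lambda^a+\sigma h/v+\mathcal O\big(\mu(\sigma+\mu)\big).$$

This proves (11). It also yields

$$\frac{\Delta x\Delta s}{\mu}=v\lambda(-e+f'-\lambda)=-v\lambda+\mathcal O\big((\sigma+\mu)^2\big)=w-\sigma h+\mathcal O\big((\sigma+\mu)^2\big).$$

Substitution in $x(\alpha)s(\alpha)=xs+\alpha r+\alpha^2\Delta x\Delta s$ gives (12). □

**Corollary 3.2** *For a regular rule, the weights along the trial direction satisfy*

$$v(\alpha)=(1-\omega)v+\omega\big(e-\alpha\bar h(v)+o(1)\big),\qquad\omega=\frac{\alpha\sigma}{1-\alpha+\alpha\sigma}.\tag{13}$$

*For small $\mu$, we have $z(\alpha)\in\mathcal N$ if and only if $v(\alpha)\ge\gamma e$.*

**Proof:** By regularity, the last two terms of (12) are $\alpha\sigma\,o(1)$. Dividing by $1-\alpha+\alpha\sigma$ gives (13). By (11) the large variables stay positive for small $\mu$, so positive products imply positive small variables. □

We call $\bar v\in\Gamma$ a *trap with index $i$* if

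$$\bar v_i=\gamma\qquad\text{and}\qquad\bar h_i(\bar v)>1-\gamma.$$

The trap is *simple* if $\bar v_j>\gamma$ for all $j\ne i$. Since $\bar h$ is continuous, every trap is a limit of simple traps with the same index. The next lemma shows that traps are the only obstruction to long steps.

**Lemma 3.3** *Let the rule be regular. Consider points $z^j\in\mathcal N$ with $\mu_j\to0$ and $v^j\to\bar v$, whose trial step sizes $\alpha_j$ tend to $\bar\alpha<1$. Then $\bar v$ is a trap with an index $i$ such that $\bar\alpha\,\bar h_i(\bar v)\ge1-\gamma$. Moreover, the trial step is accepted at all points of $\mathcal N$ with sufficiently small $\mu$.*

**Proof:** For large $j$, the step $\alpha_j'=\alpha_j+1/j$ is below one and leaves $\mathcal N$. By Corollary 3.2, along a subsequence there is a fixed $i$ with

$$(1-\omega_j)v_i^j+\omega_j\big(1-\alpha_j'\bar h_i(v^j)+o(1)\big)<\gamma.$$

Here $0<\omega_j\to0$, so $\bar v_i=\gamma$. Since $v_i^j\ge\gamma$, the factor multiplying $\omega_j$ is below $\gamma$. In the limit, $\bar\alpha\,\bar h_i(\bar v)\ge1-\gamma$.

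By (10), $\bar h_i(\bar v)\le\sqrt\gamma\,\|\bar v^{-1/2}\|\le\sqrt n$. Hence $\bar\alpha\ge(1-\gamma)/\sqrt n>\tau$. Compactness of $\Gamma$ and $\alpha_a\to1$ now give the last assertion. □

**Lemma 3.4** *Every nontrivial problem with more than one optimal solution has a simple trap.*

**Proof:** Choose $J\in\{B,N\}$ and a nonzero $d\in\mathcal T$ supported on $J$. Since $q=|J|<n$, we can fix $\xi>1$ with $\xi':=(n-q\xi)/(n-q)>\gamma$.

By (9), $\sum_jd_j/\hat\ell_j=0$, so $d$ has a negative component. Scale $d$ so that $\min_jd_j/\hat\ell_j=\gamma/\xi-1$, and let $i$ attain this minimum. Define

$$\ell=\hat\ell+d,\qquad v_j=\xi\,\ell_j/\hat\ell_j\quad(j\in J),\qquad v_j=\xi'\quad(j\notin J).$$

Then $\ell$ is a positive vector in $\mathcal L$, $v\in\Gamma$ and $v_i=\gamma$. On each of $B$ and $N$, the vector $v/\ell$ is a multiple of $e/\hat\ell$. As $\mathcal T$ is a product, (9) gives $\ell=\ell^*(v)$.

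On $J$ we have

$$v^{-1/2}=\frac1\xi\,v^{1/2}-\frac1\xi\,v^{1/2}d/\ell.$$

The $J$-block of $\Pi$ annihilates the first term, by (9), and fixes the second. Therefore $\bar h(v)=-d/\hat\ell$ on $J$. In particular $\bar h_i(v)=1-\gamma/\xi>1-\gamma$. So $v$ is a trap, and there are simple traps near it. □

From now on $\sigma_k=\sigma(z^k)$, while $\alpha_k$ and $\omega_k$ refer to the step taken at iteration $k$. The following lemma says that leaving a trap requires a definite total amount of centering.

**Lemma 3.5** *Let the rule be regular and let $\bar v$ be a trap. For each $\varepsilon>0$ there is a $\delta>0$ such that every run with*

$$\|v^0-\bar v\|\le\delta,\qquad\mu_0\le\delta,\qquad\sum_k\sigma_k\le\delta$$

*satisfies $\|v^k-\bar v\|\le\varepsilon$ for all $k$. For such a run $\sum_k\omega_k<\infty$, and $v^k$ converges.*

**Proof:** Let $i$ be the index of the trap. Choose $\eta\in(0,1)$ with $1-(1-\eta)\bar h_i(\bar v)<\gamma-\eta$. After decreasing $\varepsilon$ and $\delta$, we may assume that all trial steps are accepted. We may also assume that the $i$th component of $e-\alpha\bar h(v)+o(1)$ in (13) is at most $\gamma-\eta$ whenever $\alpha\ge1-\eta$, $\|v-\bar v\|\le\varepsilon$ and $\mu\le\delta$. By (13), there is a constant $K$ with $\|v^{k+1}-v^k\|\le K\omega_k$.

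Suppose $\|v^k-\bar v\|\le\varepsilon$. If $\alpha_k\ge1-\eta$, then $v_i^k\ge\gamma$ gives $v_i^{k+1}\le v_i^k-\eta\omega_k$. Otherwise $\omega_k\le\sigma_k/\eta$. In both cases

$$\eta\omega_k\le v_i^k-v_i^{k+1}+(1+K/\eta)\sigma_k.\tag{14}$$

If $v^0,\dots,v^l$ lie within $\varepsilon$ of $\bar v$, we sum (14) and use $v_i^{l+1}\ge\gamma=\bar v_i$ to get

$$\eta\sum_{k\le l}\omega_k\le(2+K/\eta)\delta.$$

Hence $\|v^{l+1}-\bar v\|\le\delta+K(2+K/\eta)\delta/\eta$, which is at most $\varepsilon$ for small $\delta$. By induction these bounds hold for all $l$. Convergence of $v^k$ follows from $\sum_k\omega_k<\infty$. □

**Theorem 3.6** *Let the rule be regular with $I(\phi)<\infty$, and let $\bar v$ be a simple trap with index $i$. If $\|v^0-\bar v\|$ and $\mu_0$ are sufficiently small, then the safeguard is never used and $\mu_{k+1}/\mu_k$ converges to a number $\rho\in(0,1)$. As $v^0\to\bar v$ and $\mu_0\to0$,*

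$$\rho\to1-\frac{1-\gamma}{\bar h_i(\bar v)}.$$

**Proof:** By (6) and the monotonicity of $\phi$,

$$\sum_k\sigma_k\le C\sum_k\phi(\rho_0^k\mu_0)\le C\phi(\mu_0)+\frac{C}{\log(1/\rho_0)}\int_0^{\mu_0}\frac{\phi(\zeta)}\zeta\,d\zeta.$$

The right-hand side tends to zero with $\mu_0$. By Lemmas 3.3 and 3.5, all trial steps are accepted, and the weights stay in any prescribed ball around $\bar v$ and converge to some $v^\infty$.

Choose the ball so small that on it $v_j>\gamma$ for $j\ne i$, and $\bar h_i$ exceeds $1-\gamma$ by a fixed margin. Then (13) shows that the full step violates the $i$th inequality of $\mathcal N$. So $\alpha_k<1$, and by maximality some component of $v^{k+1}$ equals $\gamma$. This component must be the $i$th.

Thus $v_i^k=v_i^{k+1}=\gamma$ for $k\ge1$. Since $\omega_k>0$, equation (13) gives $1-\alpha_k\bar h_i(v^k)+o(1)=\gamma$. Hence $\alpha_k\to(1-\gamma)/\bar h_i(v^\infty)\in(0,1)$, and (3) completes the proof. □

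For the converse we measure the progress of centering by the logarithmic barrier of the large variables, in the spirit of [1]. Let $\Psi(z)=\sum_i\log\ell_i$. By Lemma A.1, it is bounded on $\{z\in\mathcal N:\mu\le1\}$.

**Lemma 3.7** *In the setting of Lemma 3.1, suppose that $\alpha\lambda\ge-e/2$ and $\alpha\sigma\le\gamma/2$. Then*

$$\Psi(z(\alpha))\ge\Psi(z)+\tfrac12\alpha\sigma\|p\|^2-\mathcal O(\mu).$$

**Proof:** By (10) and (11), $e^T\lambda=\sigma\|p\|^2+\mathcal O(\mu)$ and $\|\lambda\|^2\le\sigma^2\|p\|^2/\gamma+\mathcal O(\mu)$. Apply the inequality $\log(1+\zeta)\ge\zeta-\zeta^2$, valid for $\zeta\ge-\frac12$, to each $\alpha\lambda_i$ and add. □

We can now prove the main result.

**Theorem 3.8** *Apply the SPT algorithm to a nontrivial problem, using a regular rule with profile $\phi$. All runs are superlinear if and only if the optimal solution is unique or $I(\phi)=\infty$. If neither condition holds, there is a nonempty open subset of $\mathcal F^0$, contained in $\mathcal N$, from which $\mu_{k+1}/\mu_k$ converges to a positive limit.*

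**Proof:** If neither condition holds, apply Lemma 3.4 and Theorem 3.6. The conditions $v^0>\gamma e$, $\|v^0-\bar v\|<\delta$ and $\mu_0<\delta$ define the required open set.

Conversely, suppose that some run is not superlinear. By (3) and Lemma 3.3, a subsequence of its weights converges to a trap $\bar v$. In particular $\bar h(\bar v)\ne0$, so $\mathcal T\ne\{0\}$ and the solution is not unique. It remains to prove $I(\phi)<\infty$.

We first show that $\sum_k\sigma_k<\infty$. For large $k$, Lemma 3.7 applies and $\alpha_k\ge\tau$. Since $\Psi$ is bounded and $\sum_k\mu_k<\infty$, the sequence $\Psi(z^k)$ converges and $\sum_k\sigma_k\|p^k\|^2<\infty$.

Assume $\sum_k\sigma_k=\infty$. Then $p^k\to0$ along a subsequence. Any limit $\ell'$ of the large variables along it is a positive vector in $\mathcal L$ with $e/\ell'\perp\mathcal T$, so $\ell'=\hat\ell$. Hence $\Psi(z^k)$ converges to $\sum_i\log\hat\ell_i$. Along the subsequence with $v^k\to\bar v$, the large variables tend to $\ell^*(\bar v)$. Since $\hat\ell$ is the unique maximizer of $\sum_i\log\ell_i$ on $\mathcal L$, we get $\ell^*(\bar v)=\hat\ell$. This forces $\bar h(\bar v)=0$, a contradiction.

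So $\sum_k\sigma_k<\infty$. Lemma 3.5 now applies to a tail of the run, and gives $\sum_k\omega_k<\infty$ along that tail. For large $k$,

$$\omega_k=\alpha_k\sigma_k\frac{\mu_k}{\mu_{k+1}}\ge\frac\tau C\,\phi(\mu_k)\log\frac{\mu_k}{\mu_{k+1}}\ge\frac\tau C\int_{\mu_{k+1}}^{\mu_k}\frac{\phi(\zeta)}\zeta\,d\zeta.$$

Summation gives $I(\phi)<\infty$. □

**Corollary 3.9** *Consider a nontrivial problem.*

*(a) With rule (5), all runs are superlinear if and only if the optimal solution is unique. In that case $\mu_{k+1}/\mu_k^{3/2}\to\gamma/(1-\gamma)$.*

*(b) If the optimal solution is not unique, there is no regular rule for which every run satisfies $\mu_{k+1}=\mathcal O(\mu_k^{1+\nu})$ for some $\nu>0$.*

**Proof:** The equivalence in (a) is Theorem 3.8. If the solution is unique, then $\bar h=0$, and (13) gives $v(1)=e+o(1)$. So eventually $\alpha_k=1$ and $\mu_{k+1}=\sigma_k\mu_k$.

For (b), suppose that one run satisfies the stated estimate. By (3), $\sigma_k\le\mu_{k+1}/\mu_k=\mathcal O(\mu_k^\nu)$ for large $k$. Therefore

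$$\int_{\mu_{k+1}}^{\mu_k}\frac{\phi(\zeta)}\zeta\,d\zeta\le C\sigma_k\log\frac1{\sigma_k}=\mathcal O(\mu_k^{\nu/2}).$$

By (6), $I(\phi)<\infty$. Theorem 3.8 then gives other runs that converge only linearly. □

Since (13) holds uniformly in $\theta\in[0,1]$, these results remain true if the trial step uses the ordinary Newton direction. The second order correction is therefore not the cause of the failure.

## 4 The Worst-Case Linear Rate

The trap constructed in Lemma 3.4 gives a ratio below $\gamma$, which is harmless when $\gamma$ is small. In this section we show that other traps are much worse, and we find the worst one. Define

$$S_q=n-(n-q)\gamma,\qquad\kappa_q=\frac n{2S_q}\left(1+\sqrt{\frac{(q-1)S_{q-1}}{S_1}}\right).\tag{15}$$

For $2\le q\le n-1$ we have $\kappa_q>1$. For fixed $\gamma$ and $n\to\infty$, both $\kappa_{n-1}$ and $\kappa_{n-2}$ are asymptotic to $\frac12\sqrt{n/(1-\gamma)}$.

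**Lemma 4.1** *Let $J$ be an index set of size $q$, where $2\le q\le n-1$. Let $v\in\Gamma$ have $v_i=\gamma$ for some $i\in J$, and let $P$ be an orthogonal projector on $R^J$ with $Pv_J^{1/2}=0$. Then*

$$\sqrt\gamma\,\big(Pv_J^{-1/2}\big)_i\le(1-\gamma)\kappa_q.$$

*If $v=\gamma e+n(1-\gamma)e_j$ with $j\in J\setminus\{i\}$, equality holds for some $P$ of rank one.*

**Proof:** Let $S=\sum_{j\in J}v_j$, so that $q\gamma\le S\le S_q$. Let $a_1$ and $a_2$ be the projections of $\sqrt\gamma\,e_i$ and $v_J^{-1/2}$ onto the orthogonal complement of $v_J^{1/2}$. The quantity to be bounded equals $a_1^TPa_2$. Since $2P-I$ is an orthogonal matrix,

$$a_1^TPa_2\le\tfrac12\left(a_1^Ta_2+\|a_1\|\|a_2\|\right).$$

When $a_1^Ta_2>0$, equality holds for the projector onto the span of $a_1/\|a_1\|+a_2/\|a_2\|$. Direct computation gives

$$a_1^Ta_2=\frac{S-q\gamma}S,\qquad\|a_1\|^2=\frac{\gamma(S-\gamma)}S,$$

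$$\|a_2\|^2=\sum_{j\in J}\frac1{v_j}-\frac{q^2}S\le\frac{(q-1)(S-q\gamma)^2}{\gamma S\,(S-(q-1)\gamma)}.$$

The last inequality holds because, for fixed $S$, the convex function $\sum_J1/v_j$ is largest when $q-1$ of the weights equal $\gamma$. Hence

$$2a_1^TPa_2\le\frac{S-q\gamma}S+\sqrt{(q-1)\cdot\frac{S-q\gamma}S\cdot\frac{S-\gamma}S\cdot\frac{S-q\gamma}{S-(q-1)\gamma}}.$$

Each fraction increases with $S$. At $S=S_q$ we have $S-q\gamma=n(1-\gamma)$, and the right-hand side equals $2(1-\gamma)\kappa_q$. For the stated $v$ and the rank-one projector above, every inequality is an equality. □

We now realize the equality case by constraints. Let $J=\{1,\dots,q\}$, $i=1$ and $v^*=\gamma e+n(1-\gamma)e_2$. Write the range of the extremal projector as the span of $(v_J^*)^{1/2}d$. Let $G_q$ be a $(q-1)\times q$ matrix whose kernel is spanned by $d$. Since $d^Tv_J^*=0$, the positive vector $v_J^*$ lies in the range of $G_q^T$.

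**Theorem 4.2** *Let $n\ge3$. On a nontrivial problem with $n$ variables, every run of the SPT algorithm with a regular rule satisfies*

$$\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\le1-\frac1{\kappa_{n-1}}.$$

*This bound is sharp. Consider the problem*

$$\min\{x_n: G_{n-1}x_J=G_{n-1}e,\ x\ge0\},\qquad J=\{1,\dots,n-1\}.$$

*For every regular rule with $I(\phi)<\infty$ and every $\varepsilon>0$, it has a nonempty open set of starting points from which $\mu_{k+1}/\mu_k$ converges to a limit exceeding $1-1/\kappa_{n-1}-\varepsilon$.*

**Proof:** Suppose that the upper limit $\rho$ is positive. Take a subsequence with $\alpha_k\to1-\rho$ and $v^k\to\bar v$. Lemma 3.3 gives an index $i$ with $\bar v_i=\gamma$ and $(1-\rho)\bar h_i(\bar v)\ge1-\gamma$.

The block of $\Pi$ containing $i$ has size at most $n-1$. Pad it with zeros to size $n-1$. By (9) it satisfies the hypothesis of Lemma 4.1, so $\bar h_i(\bar v)\le(1-\gamma)\kappa_{n-1}$. This proves the bound.

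The displayed problem satisfies the IPC with $x=e$ and $s=(v_J^*,1)$. It has $B=J$ and $N=\{n\}$, and $\mathcal T$ is spanned by $(d,0)$. By (9), $\ell^*(v^*)=e$. Hence the $J$-block of $\Pi$ at $v^*$ is the extremal projector, and $\bar h_1(v^*)=(1-\gamma)\kappa_{n-1}$. Apply Theorem 3.6 to a simple trap close to $v^*$. □

For example, with $\gamma=10^{-4}$, as in the experiments of [12], and $n=10^4$, the worst ratio is about $0.98$. The next theorem shows that returning to Mehrotra's rule does not remove the difficulty.

**Theorem 4.3** *Let $n\ge4$ and $\varepsilon>0$. On the problem*

$$\min\{x_n: G_{n-2}x_J=G_{n-2}e,\ x_{n-1}+x_n=1,\ x\ge0\},\qquad J=\{1,\dots,n-2\},$$

*the SPT algorithm with rule (4) has a run that never uses the safeguard, and for which $\mu_{k+1}/\mu_k$ converges to a limit exceeding $1-1/\kappa_{n-2}-\varepsilon$.*

**Proof:** As before, the IPC holds, $N=\{n\}$, $\mathcal T$ is spanned by $(d,0,0)$, and $\bar h_1(v^*)=(1-\gamma)\kappa_{n-2}$. Fix a simple trap $\bar v$ with index 1 close to $v^*$.

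We first check that $\sigma>0$ throughout $\mathcal N$. If $\alpha_a=1$, the full predictor step would reach an optimal solution. Its complementarity products are $\Delta x^a\Delta s^a$, so this vector would vanish. But optimality also gives $\Delta x_n^a=-x_n$ and $\Delta s_n^a=\Delta s_{n-1}^a=-s_{n-1}$, whose product is positive. So $\alpha_a<1$, and Lemma 3.1 gives $0<\sigma=\mathcal O(\mu^3)$.

Every solution of (1) has $\Delta x_J\in\ker G_{n-2}$, so $(v^{1/2}\lambda)_J$ is fixed by the $J$-block of $\Pi$. The identity $\Pi(v^{1/2}\lambda)=\Pi(v^{1/2}f)$ of Lemma A.2 therefore gives $\lambda_J^a=0$ and $w_J=0$, and then $\lambda_J=\sigma h_J/v_J$ exactly. When $v_1=\gamma$, it follows that

$$x_1(\alpha)s_1(\alpha)-\gamma\mu(\alpha)=\alpha\sigma\mu\left[1-\gamma-\alpha h_1\left(1+\frac{\sigma(h_1-1)}\gamma\right)\right].\tag{16}$$

Let $v$ lie in a small ball around $\bar v$, with $v_1=\gamma$, and let $\mu$ be small. The bracket in (16) vanishes at

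$$\alpha^\#=\frac{1-\gamma}{\bar h_1(v)}+o(1)$$

and is negative beyond it. Moreover $\tau<\alpha^\#\le1-\eta$ for a fixed $\eta>0$. By (12), $v(\alpha^\#)=v+\mathcal O(\mu)$, so the other inequalities of $\mathcal N$ hold at $\alpha^\#$. Positivity follows from (11).

Thus $\alpha_c=\alpha^\#$, the step is accepted, and the new point again has $v_1=\gamma$. Its gap is at most $(1-\tau/2)\mu$.

Start with $v^0=\bar v$ and small $\mu_0$. By induction, the total movement of the weights is $\mathcal O(\mu_0)$. They therefore stay in the ball and converge to some $v^\infty$ near $\bar v$. By (3), the ratio converges to $1-(1-\gamma)/\bar h_1(v^\infty)$, which can be made arbitrarily close to $1-1/\kappa_{n-2}$. □

## 5 A Modified Safeguard with Cubic Convergence

The safeguard of the SPT algorithm misses traps because it only asks for a step of length $\tau$. We replace this test by one that asks for a cubic decrease of the gap, with a constant that is relaxed after each failure. The idea of a safeguard that centers the large variables until it is no longer needed goes back to Gonzaga [3].

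Our safeguard step uses the ordinary Newton direction. The following lemma bounds its length from below. Put $\tau_0=\gamma(1-\gamma)/n$.

**Lemma 5.1** *Let $z\in\mathcal N$, $\sigma=\gamma/2$ and $\theta=0$. For all $\alpha\in[0,\tau_0]$,*

$$z(\alpha)\in\mathcal N,\qquad x(\alpha)\ge x/2,\qquad s(\alpha)\ge s/2.\tag{17}$$

**Proof:** The vectors $v^{1/2}\Delta x/x$ and $v^{1/2}\Delta s/s$ are orthogonal, and their sum is $\sigma v^{-1/2}-v^{1/2}$. Their squared norms thus add up to at most $n(\sigma^2/\gamma-2\sigma+1)\le n$.

It follows that $|\Delta x_i|/x_i$ and $|\Delta s_i|/s_i$ are at most $\sqrt{n/\gamma}$. Since $\tau_0\sqrt{n/\gamma}\le(1-\gamma)\sqrt\gamma<\frac12$, the last two conditions in (17) hold. It also follows that $|\Delta x_i\Delta s_i|\le n\mu/2$, so

$$x_i(\alpha)s_i(\alpha)-\gamma\mu(\alpha)\ge\tfrac12\alpha\mu\big(\gamma(1-\gamma)-\alpha n\big)\ge0.\qquad\square$$

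The modified algorithm is as follows.

> **Algorithm 1**
>
> **Input:** $\gamma\in(0,\frac13)$; an accuracy parameter $\epsilon>0$; $z^0\in\mathcal N$.
>
> Set $M=1$.
>
> **while** $x^Ts>\epsilon$ **do**
>
> 1. **Predictor step.** Solve (1) with $r=-xs$ and compute $\alpha_a$.
> 2. **Corrector step.** Solve (1), (2) with $\theta=1$ and $\sigma=\max\big\{(1-\alpha_a)^3,\ \min\{\gamma/2,\,M\mu^2\}\big\}$. Set $\alpha=\alpha_c$.
> 3. **Safeguard.** If $\mu(\alpha)>\min\{1-\tau_0/2,\ M\mu^2\}\,\mu$, then increase $M$ by one, solve (1), (2) with $\theta=0$ and $\sigma=\gamma/2$, and let $\alpha$ be the largest number in $[0,1]$ that satisfies (17).
> 4. Replace $z$ by $z(\alpha)$.
>
> **end**

As in [12], an iteration needs one factorization and two backsolves, with a third backsolve when the safeguard is used.

**Theorem 5.2** *If $(x^0)^Ts^0>\epsilon$, Algorithm 1 reaches $x^Ts\le\epsilon$ within*

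$$\left\lceil\frac{2n}{\gamma(1-\gamma)}\log\frac{(x^0)^Ts^0}\epsilon\right\rceil$$

*iterations.*

**Proof:** Every iteration satisfies $\mu_{k+1}\le(1-\tau_0/2)\mu_k$. For an accepted corrector step this is part of the test. For a safeguard step it follows from (3) and Lemma 5.1. □

**Theorem 5.3** *Run Algorithm 1 without its stopping test on any problem satisfying the IPC, from any $z^0\in\mathcal N$. The safeguard is used only finitely often. If $M$ denotes the final value of the counter, then for all large $k$ the step size is one and*

$$\mu_{k+1}=M\mu_k^3.$$

**Proof:** Let $M_k$ be the counter at the start of iteration $k$. We have $1\le M_k\le k+1$, and $\mu_k$ decreases geometrically. Also $(1-\alpha_a)^3=\mathcal O(\mu_k^3)$ by Lemma 3.1. So for large $k$ the corrector step uses $\sigma_k=M_k\mu_k^2\le\mu_k$.

Lemma 3.7 applies to all late iterations. For accepted corrector steps this follows from (11), and for safeguard steps it follows from (17). Let $\mathcal K$ be the set of safeguard iterations. These have $\alpha\sigma\ge\tau_0\gamma/2$. Since $\Psi$ is bounded and $\sum_k\mu_k<\infty$, we obtain

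$$\sum_{k\in\mathcal K}\|p^k\|^2<\infty.$$

Suppose that $\mathcal K$ is infinite. Then $M_k\to\infty$, and $h^k\to0$ along $\mathcal K$. Apply (12) with $\alpha=\theta=1$ to the corrector step tried at an iteration $k\in\mathcal K$. The term containing $w$ vanishes, and division by $\sigma_k$ gives

$$v(1)=e-h^k+\mathcal O(\mu_k^2/\sigma_k)=e-h^k+\mathcal O(1/M_k).$$

This tends to $e$ along $\mathcal K$, and the large variables stay positive by (11). Hence, for large $k\in\mathcal K$, we have $\alpha_c=1$ and $\mu(1)=M_k\mu_k^3$. Such a step passes the test, which contradicts $k\in\mathcal K$.

So $\mathcal K$ is finite, and all late steps satisfy $\mu_{k+1}\le M\mu_k^3=\sigma_k\mu_k$. By (3), this forces $\alpha_k=1$ and equality. □

## 6 Final Remarks

A lower bound on the step size is enough for polynomial complexity, but it does not let a fast centering rule deliver fast convergence. On a nontrivial problem with multiple solutions, a regular rule is superlinear from all starting points exactly when it satisfies (7). The other regular rules can be as slow, asymptotically, as a short-step method. A safeguard that monitors the decrease of the gap avoids this and gives cubic convergence along Mehrotra's direction.

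The negative results concern maximal steps in a fixed neighborhood, as specified in [12]. They do not cover implementations that stop short of its boundary or enlarge it. Our slow runs start near the optimal set and away from the central path, and we have not determined whether a run started on the central path can enter a trap. For rules with $\sigma=\mathcal O(\mu)$, such as Mehrotra's, Theorem 4.3 provides slow examples but not a classification of all problems. Algorithm 1 has not been tested numerically, and we give no bound on its final constant $M$.

## A Appendix

The two lemmas below are known in substance; see [5, 6] for the first and [1, 17] for the second. We prove them in the uniform form used above.

**Lemma A.1** *On $\{z\in\mathcal N:\mu\le1\}$, the components of $\ell$ are bounded above and away from zero, and $u=\mathcal O(\mu)$. Moreover $v/\ell\perp\mathcal T$, the map $\ell^*$ is continuous, and $\ell=\ell^*(v)+o(1)$.*

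**Proof:** Let $z^\circ$ be a strictly complementary solution, with large variables $\ell^\circ>0$. The identity $(x-x^\circ)^T(s-s^\circ)=0$ reads $\sum_iv_i\ell_i^\circ/\ell_i=n$. Hence $\ell\ge\gamma\ell^\circ/n$, and $u=\mu v/\ell=\mathcal O(\mu)$. For a fixed $\tilde z\in\mathcal F^0$, the identity $\tilde s^Tx+\tilde x^Ts=n\mu+\tilde x^T\tilde s$ bounds $\ell$ from above.

Feasibility gives $s_B=A_B^T(y^\circ-y)$ and $A_Nx_N=A_B(x_B^\circ-x_B)$. Thus $u\perp\mathcal T$, and so $v/\ell=u/\mu\perp\mathcal T$.

The map $\ell^*$ is continuous by the implicit function theorem, since $\sum_iv_i\log\ell_i$ has a negative definite Hessian. Finally, take any sequence in $\mathcal N$ with $\mu\to0$ and $(\ell,v)\to(\ell',v')$. The limit satisfies (9), so $\ell'=\ell^*(v')$. Compactness gives the uniform statement. □

**Lemma A.2** *Let $z\in\mathcal N$ and $\mu\le1$. Solve (1) with $r=xsf$, where $f\in R^n$, and put $\lambda=\Delta\ell/\ell$. Then*

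$$\Pi v^{1/2}=0,\qquad\Pi(v^{1/2}\lambda)=\Pi(v^{1/2}f),\qquad v^{1/2}\lambda=\Pi(v^{1/2}f)+\mathcal O(\mu\|f\|).$$

**Proof:** The first identity restates $v/\ell\perp\mathcal T$.

From $\Delta s_B=-A_B^T\Delta y$ and $A_N\Delta x_N=-A_B\Delta x_B$ we get $\Delta u\perp\mathcal T$. The last equation of (1) says $\Delta u/u=f-\lambda$. So for $d\in\mathcal T$,

$$(v^{1/2}d/\ell)^T\big(v^{1/2}(f-\lambda)\big)=d^T\Delta u/\mu=0.$$

This is the second identity.

Since $\Delta x^T\Delta s=0$, the vectors $v^{1/2}\lambda$ and $v^{1/2}(f-\lambda)$ are orthogonal. Hence $\|v^{1/2}(f-\lambda)\|\le\|v^{1/2}f\|$, and $\Delta u=\mathcal O(\mu\|f\|)$ by Lemma A.1.

The equation $A_B\Delta x_B=-A_N\Delta x_N$ places $\Delta x_B$ within $\mathcal O(\|\Delta u\|)$ of $\ker A_B$. For the dual block, choose $y'$ with $A_B^Ty'=\Delta s_B$ and $y'=\mathcal O(\|\Delta u\|)$. Then $\Delta s_N-A_N^Ty'=-A_N^T(\Delta y+y')$, and $A_B^T(\Delta y+y')=0$.

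Thus $\Delta\ell$ lies within $\mathcal O(\mu\|f\|)$ of $\mathcal T$. By Lemma A.1, $(I-\Pi)(v^{1/2}\lambda)=\mathcal O(\mu\|f\|)$. Together with the second identity, this proves the estimate. □
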